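\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\calH}{{\cal H}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{One Extra Particle: Exact Simulation of the Zeta Distribution by an Ideal Hagedorn Gas at Unknown Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeta distribution $P_\beta(x)=x^{-\beta}/\zeta(\beta)$ is the canonical ensemble of a particle with energy levels $\ln x$, whose density of states is approximately $e^E$. We ask whether this particle is a noisy version of the ideal Hagedorn particle, whose density of states is exactly $e^E$. How many independent ideal particles must be fed to a channel that does not know $\beta$, if its output is to be exactly $N$ independent zeta-distributed integers? We prove that the answer is $N+1$ for every $N\ge1$, whether $\beta$ ranges over $(1,\infty)$ or over any subinterval of positive length. The non-trivial zeros of $\zeta$ rule out $N$ particles, and an explicit channel, built from the M\"obius function, succeeds with $N+1$. Using known results on zeros of Dirichlet series, we also treat two neighboring models for $\beta>1$. No finite number of ideal particles yields even one Zipf--Mandelbrot integer with a positive shift. For the zeta law truncated to $\{1,\ldots,J\}$, a finite number suffices if and only if $J\le18$ or $J\in\{20,21,28\}$. As an application, we bound the minimax regret of the zeta family at every sample size, and show that the Clarke--Barron redundancy formula holds uniformly as the lower end of a bounded parameter range approaches the Hagedorn point.
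\end{abstract}

\section{Introduction}

A common step in both information theory and statistical mechanics is to replace a discrete model by a continuous one that is easier to analyze. Usually this gives an approximation. It gives inequalities, valid at every sample size, when the discrete data can be produced from the continuous data by a channel that does not depend on the unknown parameter. Every code, estimator or test for the discrete model can then be imitated in the continuous one. This is the comparison of experiments in the sense of Blackwell \cite{Blackwell}.

Merhav \cite{Merhav} recently studied coding for the zeta distribution,
\[
P_\beta(x)=\frac{x^{-\beta}}{\zeta(\beta)},\qquad x=1,2,\ldots,\quad\beta>1,
\]
as the statistical mechanics of a Hagedorn system with Hamiltonian $\calH(x)=\ln x$. Much of its critical behavior is explained by the fact that the density of states is approximately $e^E$. Let us call a particle \emph{ideal} if its density of states is exactly $e^E$ for $E\ge0$. Its energy at inverse temperature $\beta$ has the density
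\[
\sigma e^{-\sigma E},\qquad \sigma:=\beta-1,
\]
and we keep this meaning of $\sigma$ throughout. The question of this paper is whether the discreteness of the integers can be regarded as noise: can $N$ zeta particles be manufactured from ideal ones, exactly and without knowledge of the temperature, and if so, from how many? Our results are the following.

\begin{enumerate}
\item \emph{Exactly one extra particle is needed} (Sec.~3). For every $N\ge1$, the least number of ideal particles is $N+1$. It does not help to know that $\beta$ lies in a short interval. The main step is the inequality
\begin{equation}
\label{main}
\sum_{n\le x}\frac{\mu_N(n)}{n}\Bigl(\ln\frac xn\Bigr)^N>0\qquad(N\ge1,\ x>1),
\end{equation}
where $\sum_n\mu_N(n)n^{-s}=\zeta(s)^{-N}$.

\item \emph{Shifted and truncated laws behave differently} (Sec.~4). The Zipf--Mandelbrot law with a positive shift has the same Hagedorn temperature and critical exponent as the zeta law, yet no finite number of ideal particles can simulate it. Among the truncations of the zeta law, exactly $21$ can be simulated.

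\item \emph{The redundancy formula is uniform up to the critical point} (Sec.~5). For a parameter range $[1+\delta,\bar\beta]$ with $\bar\beta$ fixed, the remainder in the Clarke--Barron formula tends to zero however fast $\delta$ shrinks with $N$. This corrects a remark in \cite[Sec.~5]{Merhav}.
\end{enumerate}

Several ingredients come from earlier work. The reduction in Sec.~2 is a case of the convolution criterion for comparing exponential families, due to Ehm and M\"uller \cite{EM} and Janssen \cite{Janssen}. The case $N=1$ of (\ref{main}), with a weak inequality, is known in number theory; see Ramar\'e \cite{Ramare}. The saddle-point approach to positivity of high powers is also established; see, e.g., \cite{BE}. We are not aware of a previous proof of (\ref{main}) for general $N$.

Related questions have been studied in other settings. Large-sample Blackwell comparison over finite parameter sets is governed by R\'enyi-type divergences \cite{MPST,FFHT}. Universal simulation in the sense of \cite{MW} uses training data from the target source itself. Nielsen \cite{Nielsen} compares the zeta family with the Pareto family, which is the law of $e^E$ for an ideal particle, through their divergences.

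\section{Background on Simulation at an Unknown Temperature}

Consider a system with countably many states, a Hamiltonian $\calH$, and a partition function $Z(\beta)=\sum_xe^{-\beta\calH(x)}$ that is finite for $\beta>1$. Let $K\subseteq(1,\infty)$ be an interval of positive length. We say that $M$ ideal particles \emph{simulate} the system on $K$ if there is a channel $W(x|E_1,\ldots,E_M)$, not depending on $\beta$, with the following property: for every $\beta\in K$, when the inputs are independent ideal energies, the output has the law $e^{-\beta\calH(x)}/Z(\beta)$.

\medskip\noindent{\bf Lemma 1.} {\em $M$ ideal particles simulate the system on $K$ if and only if there is a non-negative measure $\nu$ on the real line with
\begin{equation}
\label{criterion}
\int e^{-\sigma y}\,\nu(dy)=\frac1{\sigma^MZ(1+\sigma)}\qquad\mbox{for all }\sigma>0.
\end{equation}
In particular, the possibility of simulation does not depend on $K$.}

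\medskip\noindent{\em Proof.} Given $W$, fix one state $x$. The requirement on its probability reads
\[
e^{\calH(x)}\int_{[0,\infty)^M}e^{-\sigma[\sum_iE_i-\calH(x)]}\,W(x|E_1,\ldots,E_M)\,dE=\frac1{\sigma^MZ(1+\sigma)}.
\]
Since $0\le W\le1$, both sides are analytic for $\sigma>0$. The identity therefore extends from $K$ to all $\sigma>0$, and it has the form (\ref{criterion}).

Conversely, let $\nu_x$ be $\nu$ translated by $\calH(x)$ and multiplied by $e^{-\calH(x)}$. Its Laplace transform is $\sigma^{-M}e^{-\beta\calH(x)}/Z(\beta)$. These transforms sum to $\sigma^{-M}$, so $\sum_x\nu_x$ is the measure $S^{M-1}dS/(M-1)!$ on $S>0$. Let $W(x|S)$ be the density of $\nu_x$ with respect to this measure, and apply $W$ to the total energy $S=\sum_iE_i$. The output equals $x$ with probability $\sigma^M\int e^{-\sigma S}\nu_x(dS)=e^{-\beta\calH(x)}/Z(\beta)$. $\Box$

\medskip
The left side of (\ref{criterion}) is analytic in the whole half-plane $\re\sigma>0$. Hence
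\begin{equation}
\label{nozeros}
\mbox{simulation with some finite $M$ implies }Z(s)\ne0\mbox{ for }\re s>1.
\end{equation}

\section{The Zeta Gas and the Extra Particle}

\subsection{Single Particle}

The zeta function passes the test (\ref{nozeros}) because of the Euler product. Still, one ideal particle is not enough. Laplace inversion shows that a channel with one input would have to satisfy
\[
W(1|E)=\sum_{n\le e^E}\frac{\mu(n)}n
\]
almost everywhere, where $\mu$ is the M\"obius function. For $\ln5\le E<\ln6$ this ``probability'' is $1-\frac12-\frac13-\frac15=-\frac1{30}$. A second ideal particle integrates this function once, which removes the negative values. Treating $N$ particles separately would thus use $2N$ inputs. We now show that they can all share the same extra particle.

\subsection{Multiple Particles}

The function $\mu_N$ is multiplicative, with $\mu_N(p^k)=(-1)^k\binom Nk$. Define
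\[
h(s)=(s-1)\zeta(s),\qquad
G_N(y)=\frac1{N!}\sum_{n\le e^y}\frac{\mu_N(n)}n\,(y-\ln n)^N.
\]
The function $h$ is entire, with $h(1)=1$ and $h'(1)=\gamma=0.5772\ldots$\,. The function $G_N$ is continuous, it vanishes for $y\le0$, and termwise integration gives
\begin{equation}
\label{laplace}
\int_0^\infty e^{-\sigma y}G_N(y)\,dy=\frac1{\sigma^{N+1}\zeta(1+\sigma)^N}=\frac1{\sigma\,h(1+\sigma)^N}.
\end{equation}

\medskip\noindent{\bf Proposition 1.} {\em Let $N\ge1$, and let $K\subseteq(1,\infty)$ be an interval of positive length. The least number of ideal particles that simulate $P_\beta^{\otimes N}$ on $K$ is $N+1$. Moreover, $G_N(y)>0$ for all $y>0$, and the channel
\begin{equation}
\label{channel}
W(x_1,\ldots,x_N|S)=\frac{N!\,G_N\bigl(S-\ln(x_1\cdots x_N)\bigr)}{S^N\,x_1\cdots x_N},\qquad S=\sum_{i=1}^{N+1}E_i,
\end{equation}
works for all $\beta>1$.}

\medskip
We begin with the lower bound. Suppose that $N$ particles suffice. The proof of Lemma~1, with $x=(1,\ldots,1)$, shows that $h(1+\sigma)^{-N}$ is the Laplace transform of a non-negative measure on $[0,\infty)$. By Landau's theorem \cite[Ch.~II]{Widder}, a finite abscissa of convergence of such a transform is a singular point of it. Since $h$ has no real zero to the right of $-2$, the transform converges for $\re\sigma>-3$. Its product with $h(1+\sigma)^N$ equals $1$ throughout that half-plane. This is impossible when $1+\sigma$ is a non-trivial zero of $\zeta$. Fewer than $N$ particles fail as well, since inputs may be discarded.

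By (\ref{laplace}) and Lemma~1, it remains to prove that $G_N>0$. For $\beta\ge1$, let $m(\beta)=h'(\beta)/h(\beta)$, and define continuous real functions $A(t)$ and $B(t)$, vanishing at $t=0$, by
\begin{equation}
\label{AB}
e^{-A(t)+iB(t)}=\frac{h(\beta)}{h(\beta+it)}\,e^{itm(\beta)}.
\end{equation}
Their dependence on $\beta$ is suppressed. We need the following estimates, whose proof is given in Appendix~A.

\medskip\noindent{\bf Lemma 2.} {\em
\begin{enumerate}
\item[(i)] For $0\le t\le6$, we have $at^2\le A(t)\le bt^2$ and $|B(t)|\le ct^3$, where
\[
(a,b,c)=\begin{cases}(0.032,\ 0.117,\ 0.0192),&1\le\beta\le2,\\(0.016,\ 0.081,\ 0.0104),&2\le\beta\le4.\end{cases}
\]
At $\beta=1$ one may take $a=0.045$, and $A$ is increasing on $[0,6]$.
\item[(ii)] If $1\le\beta\le2$, then $e^{-A(t)}\le0.32$ for $6\le t\le10$, and $e^{-A(t)}\le\frac12(10/t)^{2/3}$ for $t\ge10$. If $2\le\beta\le4$, then $e^{-A(t)}\le3.6/t$ for $t>0$.
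\item[(iii)] If $\beta\ge4$ and $u=t/\sigma\ge0$, then $\frac12\ln(1+0.3u^2)\le A(t)\le u^2/2$ and $|B(t)|\le u^3/3$.
\end{enumerate}}

The argument now splits into three cases.

\medskip\noindent{\em High energies: $y\ge\gamma N$, any $N\ge1$.} Invert (\ref{laplace}) and move the line of integration to $\re\sigma=0$, indenting it at the origin. This is permitted by (ii). With $A$ and $B$ taken at $\beta=1$, and $v=y-\gamma N\ge0$, we obtain
\begin{equation}
\label{high}
\pi G_N(y)=\frac\pi2+\int_0^\infty e^{-NA(t)}\sin\bigl(vt+NB(t)\bigr)\,\frac{dt}t.
\end{equation}
The function $e^{-NA(t)}/t$ is positive and decreasing on $(0,6]$, so its integral against $\sin vt$ over that range is non-negative. Inserting the phase $NB(t)$ changes this integral by at most
\[
0.0192\,N\int_0^6t^2e^{-0.045Nt^2}\,dt,
\]
which is less than $0.58$ for $N=1$, and less than $0.9/\sqrt N<0.64$ for $N\ge2$. By (ii), the range $t>6$ contributes, in absolute value, at most
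\[
0.32^N\ln\frac53+\frac3{2N}\,2^{-N},
\]
which is less than $0.92$ for $N=1$, and less than $0.25$ for $N\ge2$. The integral in (\ref{high}) therefore exceeds $-1.5$, and $G_N(y)>0$.

\medskip\noindent{\em Low energies, few particles: $0<y<\gamma N$, $N\le4$.} Here $e^y<11$. The only terms of $G_N$ that can be negative are those with $n\in\{2,3,5,7,8\}$, and for these $\mu_N(n)\ge-4$. For $n\le e^y$ we have $(1-\ln n/y)^N\le n^{-N/y}\le n^{-1.73}$. Hence
\[
\frac{N!\,G_N(y)}{y^N}\ge1-4\sum_{n\in\{2,3,5,7,8\}}n^{-2.73}>0.11.
\]

\medskip\noindent{\em Low energies, many particles: $0<y<\gamma N$, $N\ge5$.} Since $G_N(0)=0$, it suffices to show that $G_N'(y)>0$ in this range. As $m(1)=\gamma$ and $m(\beta)\to0$ for $\beta\to\infty$, there is a $\beta>1$ with $y=Nm(\beta)$. The Laplace transform of $G_N'$ is $h(1+\sigma)^{-N}$, and inversion along the corresponding vertical line gives
\[
G_N'(y)=\frac{e^{\sigma y}}{\pi h(\beta)^N}\,I,\qquad I=\int_0^\infty e^{-NA(t)}\cos\bigl(NB(t)\bigr)\,dt.
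\]
For $\beta\ge4$ we use $u=t/\sigma$ as the integration variable, which does not affect the sign of $I$, and we set $(b,c)=(\frac12,\frac13)$.

Let $t_1=(\sqrt2/(Nc))^{1/3}$, which is less than $6$. On $[0,t_1]$ the integrand is at least $e^{-Nbt^2}(1-N^2c^2t^6/2)$. This expression is negative beyond $t_1$, so integrating it over $[0,\infty)$ preserves the lower bound. Thus
\begin{equation}
\label{low}
\sqrt N\,I\ \ge\ \sqrt{\frac\pi{4b}}\Bigl(1-\frac{15c^2}{16Nb^3}\Bigr)-\sqrt N\int_{t_1}^\infty e^{-NA}\,dt.
\end{equation}
Put $x_1=\sqrt N\,t_1$. By Lemma~2, the subtracted term is at most
\[
\begin{cases}
\dfrac{e^{-ax_1^2}}{2ax_1}+\sqrt N\Bigl(4\cdot0.32^N+\dfrac{30\cdot2^{-N}}{2N-3}\Bigr),&1<\beta\le2,\\[2ex]
\dfrac{e^{-ax_1^2}}{2ax_1}+\dfrac{6\sqrt N\,0.6^N}{N-1},&2\le\beta\le4,\\[2ex]
\displaystyle\int_{x_1}^\infty\bigl(1+0.3x^2/N\bigr)^{-N/2}dx,&\beta\ge4.
\end{cases}
\]
Since $x_1$ is proportional to $N^{1/6}$, each of these bounds decreases with $N\ge5$, while the first term of (\ref{low}) increases. Only $N=5$ needs to be checked. The last integral is then elementary, because $(1+z^2)^{-5/2}$ has the primitive $z(2z^2+3)/[3(1+z^2)^{3/2}]$. Table~\ref{tab} shows that $I>0$ in all three ranges, which completes the proof of Proposition~1. $\Box$

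\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
range & $t_1$ & first term & subtracted term\\
\hline
$1<\beta\le2$ & $2.451\ldots$ & $>2.47$ & $<1.43$\\
$2\le\beta\le4$ & $3.007\ldots$ & $>2.99$ & $<2.53$\\
$\beta\ge4$ & $0.946\ldots$ & $>1.04$ & $<0.98$\\
\hline
\end{tabular}
\caption{The two terms of (\ref{low}) at $N=5$.}
\label{tab}
\end{table}

The number $N+1$ cannot be read off from the Fisher information, which is $F(\beta)=(\ln\zeta)''(\beta)$ for a zeta particle and $\sigma^{-2}$ for an ideal one. Near $\beta=11$ the former is less than $3\%$ of the latter. Exact simulation nevertheless needs $N+1$ inputs on every interval around that point, however short.

\section{The Zipf--Mandelbrot and Truncated Laws}

Two modifications of the zeta law are discussed in \cite{Merhav}. One is the Zipf--Mandelbrot law, $P(x)\propto(x+\alpha)^{-\beta}$ for $x\ge1$. The other is the restriction of $P_\beta$ to $\{1,\ldots,J\}$, whose partition function is $\zeta_J(\beta)=\sum_{x\le J}x^{-\beta}$. The parameters $\alpha$ and $J$ are known to the channel.

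\medskip\noindent{\bf Proposition 2.} {\em Let $K\subseteq(1,\infty)$ be an interval of positive length.
\begin{enumerate}
\item[(a)] If $\alpha>0$, no finite number of ideal particles simulates one Zipf--Mandelbrot particle on $K$.
\item[(b)] A finite number of ideal particles simulates one truncated zeta particle on $K$ if and only if $1\le J\le18$ or $J\in\{20,21,28\}$.
\end{enumerate}}

The proof is given in Appendix~B. The list in (b) comes from a theorem of Platt and Trudgian \cite[Theorem~1.1]{PT16}, which completes work of Tur\'an, Spira and Monach: these are exactly the $J$ for which $\zeta_J$ has no zero in $\re s>1$. What we add is that, for $\zeta_J$, the necessary condition (\ref{nozeros}) is also sufficient.

\section{Universal Coding up to the Hagedorn Point}

Let $K=[1+\delta,\bar\beta]$, with $0<\delta<\bar\beta-1$. The minimax expected redundancy and the minimax regret \cite{Shtarkov}, in nats, are
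\[
R_N^{\rm red}(K)=\inf_Q\sup_{\beta\in K}D(P_\beta^{\otimes N}\|Q),\qquad
R_N^{\rm reg}(K)=\ln\sum_{x^N}\sup_{\beta\in K}P_\beta^{\otimes N}(x^N).
\]
For fixed $K$, the theorem of Clarke and Barron \cite{CB} gives, as $N\to\infty$,
\begin{equation}
\label{cb}
R_N^{\rm red}(K)=\frac12\ln\frac N{2\pi e}+\ln\int_K\sqrt{F(\beta)}\,d\beta+o(1).
\end{equation}
It is shown in \cite{Merhav} that the integral is $\ln(1/\delta)+O(1)$ as $\delta\to0$. It is also stated there that the remainder is not uniform in $\delta$, on the ground that the left side diverges as $\delta\to0$ at fixed $N$. However, the second term on the right diverges too. Proposition~1 lets us compare the two, since for ideal particles all temperatures are equivalent under a change of scale.

\medskip\noindent{\bf Proposition 3.} {\em Let $w=\ln[(\bar\beta-1)/\delta]$. For all $N\ge1$ and all $K$ as above,
\begin{align}
R_N^{\rm reg}(K)&\le\ln\Bigl(1+w\sqrt{\frac{N+1}{2\pi}}\Bigr),\label{reg}\\
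R_N^{\rm red}(K)&\le\frac12\ln\frac N{2\pi e}+\ln(w+2)+O(N^{-1/2}),\label{red}
\end{align}
with an absolute implied constant. For fixed $\bar\beta$ and $\delta_0<\bar\beta-1$, the remainder in (\ref{cb}) tends to zero uniformly over $0<\delta\le\delta_0$.}

\medskip
The proof is given in Appendix~B.

\section{Summary and Outlook}

We have shown that $N$ zeta particles are an exact, temperature-independent degradation of $N+1$ ideal Hagedorn particles, and never of $N$. The obstructions found here all come from zeros of the partition function at complex temperatures. For the zeta law the non-trivial zeros lie to the left of the line $\re s=1$, and they cost one particle in total. For the shifted laws, and for most truncations, there are zeros to the right of that line, and no finite supply of particles is enough.

Two questions are left open. One is the least number of inputs for the truncated laws that can be simulated. The other concerns fractional particles. If the total input energy is allowed a Gamma law of real shape $N+\theta$, our proofs show that $\theta=0$ fails and $\theta=1$ works. We have not determined how the least admissible $\theta$ depends on $N$.

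\section*{Appendix A}

\noindent{\it Proof of Lemma 2}

\medskip
We use three published facts about $\zeta$ and its non-trivial zeros $\rho$.
\begin{enumerate}
\item[(F1)] The positive ordinates $\tau$ of the zeros satisfy $\tau>14.13$ and $\sum_\tau\tau^{-2}<0.0232$ \cite{BPT}.
\item[(F2)] All zeros with $0<\tau\le3\cdot10^{12}$ have real part $\frac12$ \cite{PT21}.
\item[(F3)] $|1/\zeta(\beta+it)|\le30.812\ln t$ for $\beta\ge1$ and $t\ge13$ \cite[Corollary~4]{Leong}.
\end{enumerate}

\noindent{\em The range $1\le\beta\le4$, $0\le t\le10$.} The Hadamard product of $h$ gives
\[
A-iB=\sum_\omega\bigl[\ln(1+z_\omega)-z_\omega\bigr],\qquad z_\omega=\frac{it}{\beta-\omega},
\]
where $\omega$ runs over all zeros of $\zeta$. With $u_k=t/(\beta+2k)$, the trivial zero $-2k$ contributes $\frac12\ln(1+u_k^2)$ to $A$, and $u_k-\arctan u_k\in[0,u_k^3/3]$ to $B$.

For a pair $\rho,\bar\rho$, put $d=\beta-\re\rho$ and $r^2=d^2+\tau^2$. Its contribution to $A$ is
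\begin{equation}
\label{pair}
\frac12\ln\Bigl[\Bigl(1-\frac{t^2}{r^2}\Bigr)^2+\frac{4d^2t^2}{r^4}\Bigr].
\end{equation}
This is at least $\ln(1-t^2/\tau^2)$, and it is at most $0$ because $t^2+4d^2\le2r^2$. Since $\tau^2>199$ and $-\ln(1-x)/x$ is increasing, (F1) yields
\[
A_\beta^*(t):=\frac12\sum_{k\ge1}\ln(1+u_k^2)+4.62\ln\Bigl(1-\frac{t^2}{199}\Bigr)\le A(t)\le\frac{t^2}2\sum_{k\ge1}\frac1{(\beta+2k)^2}.
\]
The right side, evaluated at $\beta=1$ and $\beta=2$, gives the stated values of $b$.

The function $A^*_\beta$ is decreasing in $\beta$, concave in $t^2$, and zero at $t=0$. For $\beta=1,2,4$, the product $\prod_k(1+u_k^2)$ equals, respectively,
\[
\frac{\cosh(\pi t/2)}{1+t^2},\qquad\frac{\sinh(\pi t/2)}{(\pi t/2)(1+t^2/4)},\qquad\frac{\sinh(\pi t/2)}{(\pi t/2)(1+t^2/4)(1+t^2/16)}.
\]
Hence $A_1^*(6)>1.63$, $A_2^*(6)>1.17$, $A_4^*(6)>0.58$ and $A_2^*(10)>1.27$. Concavity gives the three values of $a$. It also gives $e^{-A}\le e^{-1.17}<0.32$ on $[6,10]$ when $\beta\le2$.

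Now let $t\le6$. The sum $z_\rho^2+z_{\bar\rho}^2$ is real, and $|z_\rho|\le t/\tau$. The Taylor series of the logarithm therefore shows that the pair contributes at most $2t^3/[3\tau^2(\tau-6)]$ to $|B|$. Thus
\[
|B(t)|\le t^3\Bigl(\frac13\sum_{k\ge1}(\beta+2k)^{-3}+0.00191\Bigr),
\]
which gives the values of $c$. The derivative of (\ref{pair}) is at least $-2t/(\tau^2-36)$, so at $\beta=1$,
\[
\frac{A'(t)}t\ge\sum_{k=1}^4\frac1{(2k+1)^2+36}-2\cdot0.0232\cdot\frac{199}{163}>0.058-0.057>0.
\]
This proves (i).

\medskip\noindent{\em The tail for $2\le\beta\le4$.} The Euler product gives $|\zeta(\beta+it)|\ge\zeta(2\beta)/\zeta(\beta)$. The function $\zeta(\beta)^2/\zeta(2\beta)$ is a Dirichlet series with positive coefficients, so it is decreasing and log-convex. It equals $5/2$ at $\beta=2$ and $7/6$ at $\beta=4$. Hence
\[
t\,e^{-A(t)}\le\sigma\frac{\zeta(\beta)^2}{\zeta(2\beta)}\le\frac{5\sigma}2\Bigl(\frac7{15}\Bigr)^{(\sigma-1)/2}<3.6.
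\]

\medskip\noindent{\em The tail for $1\le\beta\le2$.} For $t\ge10^9$, (F3) and $h(\beta)\le\beta\le2$ give $e^{-A}\le62\ln t/t\le\frac12(10/t)^{2/3}$. Fix $10\le t\le10^9$ and put $L=\frac12\ln(t/2\pi)>0$. For $1\le x\le2$, the standard partial fraction expansion reads $\re\,(h'/h)(x+it)=p(x)-g(x)$, where
\[
p(x)=\sum_\rho\frac{x-\re\rho}{|x+it-\rho|^2},\qquad g(x)=\frac12\re\psi\Bigl(1+\frac{x+it}2\Bigr)-\frac12\ln\pi,
\]
and $\psi=\Gamma'/\Gamma$. Stirling's bound $|\psi(z)-\ln z+1/(2z)|\le0.24/|z|^2$ for $\re z>0$ \cite[\S5.11]{DLMF} gives $L\le g(x)\le L+0.04$. Consequently,
\[
p(2)\le\frac1{101}-\frac{\zeta'(2)}{\zeta(2)}+L+0.04\le L+0.62.
\]
Each term of $p(x)$ is at most $3/(2x-1)$ times its value at $x=2$. For $\re\rho=\frac12$ this is immediate. Any other zero has its ordinate at distance more than $2$ from $t$, by (F2), so its term is increasing in $x$. It follows that
\[
\re\frac{h'}h(x+it)\le q(x):=\frac{3(L+0.62)}{2x-1}-L.
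\]
Since $A(t)\sim-m'(\beta)t^2/2$ as $t\to0$, part (i) shows that $m$ decreases on $[1,2]$. So also $m(x)\le\gamma<q(x)$. Integrating the latter bound over $[1,\beta]$ and the former over $[\beta,2]$, we get
\[
\ln\frac{h(\beta)\,|h(2+it)|}{|h(\beta+it)|}\le\int_1^2q(x)\,dx=\frac{3\ln3}2(L+0.62)-L.
\]
Finally $|h(2+it)|\ge t\,\zeta(4)/\zeta(2)=\pi^2t/15$, and therefore
\[
e^{-A(t)}\le\frac{4.23}t\Bigl(\frac t{2\pi}\Bigr)^{0.324}\le\frac12\Bigl(\frac{10}t\Bigr)^{2/3}.
\]
This proves (ii).

\medskip\noindent{\em The range $\beta\ge4$.} Let $\Lambda$ be the von Mangoldt function, and put $w_n=\Lambda(n)n^{-\beta}/\ln n$ for $n\ge2$. The Euler product gives
\begin{align*}
A&=\tfrac12\ln(1+u^2)-\sum_nw_n\bigl[1-\cos(t\ln n)\bigr],\\
B&=(u-\arctan u)-\sum_nw_n\bigl[t\ln n-\sin(t\ln n)\bigr].
\end{align*}
In particular, $A\le u^2/2$. Put $D_j=\sum_nw_n(\sigma\ln n)^j$ for $j=2,3$. Every term of these sums decreases for $\sigma\ge3$, except the term $n=2$ of $D_3$, which never exceeds $\frac12(3/e)^3$. Hence
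\[
D_2\le9F(4)<0.505,\qquad D_3\le\frac12\Bigl(\frac3e\Bigr)^3+27\sum_{n\ge3}\frac{\Lambda(n)\ln^2n}{n^4}<2,
\]
where $F(4)=0.05605\ldots$ and the last sum is below $0.04$. Thus $B$ is a difference of two numbers in $[0,u^3/3]$.

Twice the sum in $A$ equals $2\ln|\zeta(\beta)/\zeta(\beta+it)|$, so it is at most $\min\{0.505u^2,\,2\ln\frac76\}$. The function $\ln[(1+x)/(1+0.3x)]$ is increasing and concave, and it vanishes at $0$. At $x_0=130/213$ it equals $2\ln\frac76=0.30830\ldots$, which exceeds $0.505x_0=0.30821\ldots$\,. It therefore dominates that minimum at $x=u^2$, which proves (iii). $\Box$

\section*{Appendix B}

\noindent{\it Proofs of Propositions 2 and 3}

\medskip\noindent{\em Proof of Proposition 2(a).} The partition function is the Hurwitz function $\zeta(s,1+\alpha)$. By (\ref{nozeros}), it suffices to find a zero in $\re s>1$. Such zeros exist for every positive irrational value of the parameter \cite[Theorems~1.1 and~1.2]{CG}, by the methods of Davenport--Heilbronn and Cassels. If $1+\alpha=k/\ell$ in lowest terms, then $k>\ell$ and
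\[
\ell^{-s}\zeta(s,k/\ell)=\frac1{\varphi(\ell)}\sum_{\chi\bmod\ell}\bar\chi(k)L(s,\chi)-\sum_{\substack{1\le n<k\\ n\equiv k\ ({\rm mod}\ \ell)}}n^{-s}.
\]
Booker and Thorne \cite{BT} proved that a polynomial in distinct primitive Dirichlet $L$-functions, whose coefficients are finite Dirichlet series, has a zero in $\re s>1$ unless it is a monomial. Our polynomial is not a monomial, since its constant term and its coefficient of $\zeta(s)$ are both non-zero. $\Box$

\medskip\noindent{\em Proof of Proposition 2(b).} Necessity follows from (\ref{nozeros}) and \cite{PT16}. The case $J=1$ is trivial. Suppose that $J\ge2$ and that $\zeta_J$ has no zero in $\re s>1$. Constants below depend only on $J$. We first show that, for some $C$ and $n$,
\begin{equation}
\label{poly}
\Phi_\sigma(u):=\frac{\zeta_J(1+\sigma)}{\zeta_J(1+\sigma+i\sigma u)}\quad\mbox{satisfies}\quad|\Phi_\sigma(u)|\le C(1+u^2)^{n/2}
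\end{equation}
for all $\sigma>0$ and real $u$. Write $t=\sigma u$. The numerator is at most $J$. The denominator has modulus at least $2-\zeta(2)>\frac13$ if $\sigma\ge1$, and real part at least $1$ if $|t|\le1/\ln J$.

In the remaining case, note that $\zeta_J$ is uniformly bounded on the disc of radius $8$ about $2+it$, and has modulus at least $\frac13$ at the center. By Jensen's formula, the number of its zeros $z_j$ in the concentric disc of radius $4$ is at most a constant $n$. On that disc, $\zeta_J(s)/\prod_j(s-z_j)$ is zero-free and uniformly bounded, and it has modulus at least $4^{-n}/3$ at the center. Harnack's inequality bounds it away from zero on the disc of radius $1$. Since $\re z_j\le1$, we get $|\zeta_J(1+\sigma+it)|\ge C'\sigma^n$ with $C'>0$. As $1/\sigma\le|u|\ln J$, this proves (\ref{poly}).

For $M\ge2n+4$, define the real function
\[
f(y)=\frac1{2\pi i}\int_{\re\lambda=\sigma}\frac{e^{\lambda y}\,d\lambda}{\lambda^M\zeta_J(1+\lambda)}.
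\]
By (\ref{poly}) and Cauchy's theorem, $f$ does not depend on $\sigma>0$. Letting $\sigma\to\infty$ shows that $f(y)=0$ for $y\le0$. Also $f(y)=O_\sigma(e^{\sigma y})$ for every $\sigma>0$, so Fourier inversion shows that $f(y)\,dy$ satisfies (\ref{criterion}).

For $y>0$, choose $\sigma=M/y$. Then $f(y)$ is a positive multiple of
\[
\int_{-\infty}^\infty e^{ix\sqrt M}\Bigl(1+\frac{ix}{\sqrt M}\Bigr)^{-M}\Phi_\sigma\Bigl(\frac x{\sqrt M}\Bigr)\,dx.
\]
We have $|1/\Phi_\sigma(u)-1|\le|u|\,\sigma2^{-\sigma}J\ln J$. Hence, as $M\to\infty$, the integrand tends to $e^{-x^2/2}$ for each $x$, uniformly in $\sigma$. By (\ref{poly}) it is dominated by $C/(1+x^2/4)$. The integral thus tends to $\sqrt{2\pi}$ uniformly in $\sigma$. So $f\ge0$ for large $M$, and Lemma~1 applies. $\Box$

\medskip\noindent{\em Proof of Proposition 3. Upper bounds.} Neither the minimax regret nor the minimax redundancy can increase under a channel. By Proposition~1, we may therefore replace the data by $\ln S=-\ln\sigma+V$, where $V$ has the density $\exp(Mv-e^v)/\Gamma(M)$ and $M=N+1$. This is a location family whose parameter ranges over an interval of length $w$.

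The density of $V$ is unimodal, with peak value $M^Me^{-M}/\Gamma(M)\le\sqrt{M/2\pi}$. The upper envelope of its translates has integral $1$ plus $w$ times the peak value. This gives (\ref{reg}).

For (\ref{red}), code $\ln S-\ln M$ with the density $e^{-\Delta}/(w+2)$, where $\Delta$ is the distance to the parameter interval. The divergence is at most $\ln(w+2)+\bE|V-\ln M|$, minus the differential entropy of $V$. The expectation is $O(M^{-1/2})$, and the entropy is
\[
\ln\Gamma(M)+M-M\psi(M)=\frac12\ln\frac{2\pi e}M+O(1/M).
\]

\medskip\noindent{\em Lower bound.} Let $\epsilon(\beta)=\bE_\beta\ln X$. As $\sigma\to0$, we have $\epsilon(\beta)\sim1/\sigma$ and $F(\beta)\sim1/\sigma^2$. Fix $0<\eta<\frac12$, and choose $\sigma_0<\bar\beta-1$ so that $F\le(1+\eta)\epsilon^2$ and $1\le\epsilon\le2/\sigma$ for $\sigma\le\sigma_0$. For such $\sigma$, put
\[
T=\frac1N\Bigl(1+\sum_{i=1}^N\ln X_i\Bigr),\qquad U=\frac T{\epsilon(\beta)}.
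\]
Then $\bE(U-1)^2\le(1+\eta)/N+1/N^2$, and $|\ln U|\le|U-1|/(1-\eta)$ whenever $U\ge1-\eta$.

The variables $\ln X_i/\epsilon$ are non-negative, with mean $1$ and second moment at most $3$. The Chernoff bound therefore gives $\Pr\{U<1-\eta\}\le e^{-N\eta^2/6}$. Moreover, $U\ge\sigma(1+\ln X_1)/(2N)$, and $P_\beta(x)\le\sigma/x$ implies $\Pr\{\sigma(1+\ln X_1)\le z\}\le z$ for $z>0$. So the negative part of $\ln U$ has fourth moment $O(\ln^4(2N))$. Applying the Cauchy--Schwarz inequality on the event $U<1-\eta$, we conclude that, uniformly in $\sigma\le\sigma_0$,
\[
\bE_\beta\bigl[\ln T-\ln\epsilon(\beta)\bigr]^2\le\frac{1+\eta+o(1)}{(1-\eta)^2N}.
\]
For $\delta<\sigma_0$, choose the prior on $[1+\delta,1+\sigma_0]$ under which $\Theta=\ln\epsilon(\beta)$ is uniform. The range of $\Theta$ has length $\ln(1/\delta)+O_\eta(1)$. The Gaussian bound on the conditional entropy of $\Theta$ gives
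\[
R_N^{\rm red}(K)\ge I(\Theta;X^N)\ge\ln\Bigl[\ln\frac1\delta+O_\eta(1)\Bigr]+\frac12\ln\frac{N(1-\eta)^2}{2\pi e(1+\eta+o(1))}.
\]

\medskip\noindent{\em Combination.} Since $\eta$ is arbitrary, this bound and (\ref{red}) prove (\ref{cb}) along every sequence with $N\to\infty$ and $\delta\to0$. Along a sequence with $\delta\to\delta_*>0$, (\ref{cb}) follows from the case of fixed $K$, because $R_N^{\rm red}$ is monotone in $K$ and the integral is continuous in $\delta$. Every sequence in $(0,\delta_0]$ has a subsequence of one of these two kinds, which proves uniformity. $\Box$

\end{document}
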